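# The size of the second coarse space in the algebraic Woodbury–GenEO preconditioner for plane elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillane's algebraic preconditioner splits a symmetric positive definite matrix into indefinite local matrices. Their negative parts generate a dense coarse space, whose dimension $n_-$ governs the cost of the method. This dimension is studied here for homogeneous plane-strain elasticity on a clamped rectangle, with square subdomains and uniform $\mathbb Q_1$ or $\mathbb P_1$ meshes of size $h$. There are two critical Poisson ratios, $\nu_1\approx0.308$ and $\nu_2=(3-\sqrt2)/4\approx0.396$. Below $\nu_1$, $n_-$ is bounded as $h\to0$. Between $\nu_1$ and $\nu_2$, each cross point contributes an explicit multiple of $\log(1/h)$. Above $\nu_2$, $n_-$ is of order $1/h$. For $\mathbb Q_1$ elements the leading constant is found in closed form, and it approaches the worst case allowed by the general theory as $\nu\to1/2$. A different, equally algebraic splitting is then shown to give $n_-=O(\log(1/h))$ on the same meshes for every fixed $\nu\in[0,1/2)$, and also for rough coefficients with bounded contrast in each subdomain.

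## 1 Introduction

Consider a linear system $\mathbf A\mathbf x=\mathbf b$ with a symmetric positive definite (spd) matrix $\mathbf A\in\mathbb R^{n\times n}$, whose unknowns are covered by $N$ subdomains of sizes $n^s$. The GenEO coarse space [3] guarantees fast convergence but requires local Neumann matrices, which cannot be read from $\mathbf A$. Spillane [1] replaced them by matrices $\mathbf B^s$ obtained by sharing each entry of $\mathbf A$ equally among the subdomains that contain it. The method was developed further by Gouarin and Spillane [2]. For other algebraic coarse spaces see, *e.g.*, [4, 5, 6].

The $\mathbf B^s$ may be indefinite. This is paid for by a second coarse space, of dimension $n_-$, in which every vector is dense and costs one global solve. The estimate given in [1] is
$$n_-\le\sum_{s=1}^N n^s-n,\tag{1}$$
with the hope that $n_-$ is much smaller. It is indeed small in the elasticity experiments of [1], which use Poisson's ratio $\nu=0.3$, while growth near the incompressible limit is observed numerically in [2]. To the best of the author's knowledge, no lower bound or asymptotic formula for $n_-$ is available.

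This article asks **which energy the matrices $\mathbf B^s$ discretize, and how indefinite that energy is**. For the elasticity problem described in the abstract, it is the elastic energy plus a multiple of $\int\det\nabla u$. The extra term is invisible in $\mathbf A$, but as $\nu$ increases it destabilizes first the corners and then the sides of the subdomains. Counting the unstable modes gives the three regimes of Theorem 2. In particular, (1) cannot be improved by a constant factor even for constant-coefficient elasticity. Theorem 3 shows that the regime $n_-\sim1/h$ disappears if the interior unknowns are eliminated before the entries are shared.

Several tools are classical. It is well known that the Lamé operator has a one-parameter family of energies and tractions (see, *e.g.*, [7]). The corner computation uses Kolosov's potentials [8], and the function $\sigma_\alpha$ that comes out of it also describes the essential Cosserat spectrum of a polygon [9]. Completing a square in a half-space is the Riccati approach to Agmon's condition [10]. The fact that the midpoint rule preserves half-space impedances is known from absorbing boundary conditions [11].

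Section 2 contains the results and their proofs, Section 3 evaluates the constants, and Section 4 states what remains open.

## 2 Size of the second coarse space and theory

Subsection 2.1 recalls the preconditioner and fixes the model problem. Subsection 2.2 identifies the energy behind $\mathbf B^s$. Its negative directions are counted in a sector in Subsection 2.3 and along a straight interface in Subsection 2.4. These counts give the main theorem in Subsection 2.5. The new splitting is analyzed in Subsection 2.6.

The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. When finite, it is also the smallest number of linear conditions that make the form non-negative. The $L^2$ norm is written $\|\cdot\|$, nodal interpolation is written $I_h$, and constants do not depend on $h$, $N$ or $s$. Rellich's theorem is used in the following form: on a bounded Lipschitz domain and for any $\epsilon>0$, finitely many linear conditions force $\|v\|\le\epsilon\|\nabla v\|$, and likewise $\|v\|_{H^1}\le\epsilon\|v\|_{H^2}$.

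### 2.1 Algebraic splitting and model problem

Let $\Omega^1,\dots,\Omega^N$ be the index sets of the subdomains and $\mathbf R^s$ their restriction matrices. It is assumed that every pair $\{i,j\}$ with $A_{ij}\ne0$ lies in some $\Omega^s$.

**Definition 1** ([1, 2]). A *splitting* is a family of symmetric matrices with $\mathbf A=\sum_s\mathbf R^{s\top}\mathbf B^s\mathbf R^s$. The *equal splitting* is
$$B^s_{ij}:=\frac{A_{ij}}{\#\{t;\ \{i,j\}\subset\Omega^t\}},\qquad i,j\in\Omega^s.$$
For any splitting, let $\mathbf B^s=\mathbf A^s_+-\mathbf A^s_-$ be the spectral decomposition into positive and negative parts, and set
$$\mathbf A_\pm:=\sum_s\mathbf R^{s\top}\mathbf A^s_\pm\mathbf R^s,\qquad n^s_-:=\operatorname{rank}\mathbf A^s_-,\qquad n_-:=\operatorname{rank}\mathbf A_-.$$

Let $\mathbf D^s$ be the diagonal matrix of inverse multiplicities of the indices in $\Omega^s$. For $\tau>1$, the first coarse space $V^0(\tau)$ is spanned by the prolongations of the eigenvectors, with eigenvalue below $1/\tau$, of the pencils
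$$\big((\mathbf D^s)^{-1}\mathbf A^s_+(\mathbf D^s)^{-1},\ \mathbf R^s\mathbf A_+\mathbf R^{s\top}\big).\tag{2}$$
The preconditioner is two-level Additive Schwarz for $\mathbf A_+$, plus the rank-$n_-$ matrix $\mathbf A^{-1}-\mathbf A_+^{-1}$. For any splitting, the preconditioned spectrum lies in $[((1+2\mathcal N_+)\tau)^{-1},\mathcal N_++1]$, where $\mathcal N_+$ is the coloring constant of $\mathbf A_+$ [1, 2].

**Definition 2** (Model problem). A rectangle $\omega$ is tiled by $N\ge2$ unit squares $\omega^s$ and meshed by squares of side $h=1/m$, with $m\ge4$. The elements are either $\mathbb Q_1$, or $\mathbb P_1$ after all mesh squares are cut along parallel diagonals. Let
$$a_D(u):=\int_D2\mu|\varepsilon(u)|^2+\lambda(\operatorname{div}u)^2 .$$
The matrix $\mathbf A$ is that of $a_\omega$ on the finite element fields that vanish on $\partial\omega$. The set $\Omega^s$ contains the unknowns at the nodes of $\overline{\omega^s}\setminus\partial\omega$.

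A vector $\mathbf x\in\mathbb R^{n^s}$ is identified with a field $u$ on $\omega^s$. Let $N_\times$ and $N_e$ be the numbers of corners (*cross points*) and of sides of the tiling that are not contained in $\partial\omega$. Let $N^s_\times$ and $N^s_e$ count those of $\omega^s$. Then
$$\sum_sN^s_\times=4N_\times,\qquad\sum_sN^s_e=2N_e,\qquad\sum_sn^s-n=2N_e(m-1)+6N_\times.\tag{3}$$

Up to and including Subsection 2.5, the splitting is the equal splitting and the coefficients are constant, with $\nu=\lambda/(2(\lambda+\mu))\in[0,1/2)$. By scaling, $\mu=1$. Set
$$\gamma:=\lambda+1=\frac1{1-2\nu},\qquad\varkappa:=3-4\nu=1+\frac2\gamma,\qquad\delta:=\varkappa-\frac2\varkappa .$$

### 2.2 The energy discretized by $\mathbf B^s$

**Definition 3.** Let $W(\nabla u):=|\nabla u|^2+\gamma\big((\operatorname{div}u)^2-\det\nabla u\big)$ and $b_D(u):=\int_DW(\nabla u)$.

Since $2|\varepsilon(u)|^2=|\nabla u|^2+(\operatorname{div}u)^2-2\det\nabla u$, it holds that
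$$b_D(u)=a_D(u)-(\gamma-2)\int_D\det\nabla u .$$
The last integral equals $\int_{\partial D}u_1\,du_2$, so it vanishes when $u=0$ on $\partial D$.

**Theorem 1.** *If $u$ vanishes at the four corners of $\omega^s$, then $\mathbf x^\top\mathbf B^s\mathbf x=b_{\omega^s}(u)$. Moreover,*
$$\sum_sn^s_--24N\le n_-\le\sum_sn^s_-.\tag{4}$$

*Proof.* By the preceding remark, $\mathbf A$ is also the matrix of $b_\omega$. Since
$$(\operatorname{div}u)^2-\det\nabla u=(\partial_1u_1)^2+(\partial_2u_2)^2+\partial_1u_1\,\partial_2u_2+\partial_2u_1\,\partial_1u_2,$$
every entry of $b_D$ that couples two nodes $p,q$ is a fixed linear combination of the integrals
$$\int_D\partial_i\phi_p\,\partial_j\phi_q+\partial_j\phi_p\,\partial_i\phi_q ,$$
where $\phi_p,\phi_q$ are the nodal basis functions. These integrals are symmetric in $p$ and $q$.

If $\omega^s$ is the only subdomain whose closure contains $p$ and $q$, the whole entry comes from $\omega^s$. Suppose that there are exactly two such subdomains. The half-turn about $(p+q)/2$ preserves the mesh, exchanges $\phi_p$ and $\phi_q$, and exchanges the two sides of the interface. So each subdomain contributes half of the entry. The only other case is that $p=q$ is a cross point, where $u$ vanishes. This proves the first claim.

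Let $E^s$ be the negative eigenspace of $\mathbf B^s$. The range of $\mathbf A_-$ is the image of the map $(\mathbf w^s)_s\mapsto\sum_s\mathbf R^{s\top}\mathbf w^s$ on $\bigoplus_sE^s$. It suffices to show that the kernel of this map has dimension at most $24N$.

For an element of the kernel, each $\mathbf w^s$ vanishes at the interior nodes of $\omega^s$. Require it also to vanish at the four corners and at their eight neighbors on $\partial\omega^s$, which is at most $24$ conditions per subdomain. Then $\mathbf w^s$ is a sum of uncoupled vectors $\mathbf w_e$, one per side, and $\mathbf w^{s\top}\mathbf B^s\mathbf w^s=\frac12\sum_e\mathbf w_e^\top\mathbf R^s\mathbf A\mathbf R^{s\top}\mathbf w_e\ge0$. As $\mathbf w^s\in E^s$, this forces $\mathbf w^s=0$. ∎

Upper bounds will be obtained by slightly increasing Poisson's ratio. If primes denote the quantities attached to some $\nu'>\nu$, then
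$$b(u)=\frac\gamma{\gamma'}\,b'(u)+\Big(1-\frac\gamma{\gamma'}\Big)\|\nabla u\|^2.\tag{5}$$

### 2.3 Negative directions in a sector

The form $b$ is invariant under dilations, and under simultaneous rotations of the domain and of the field. For $0<\alpha\le\pi$, consider the truncated sector
$$\Sigma:=\{z=e^{t+i\theta};\ t_0<t<t_0+\ell,\ |\theta|<\alpha/2\}.$$
Let $\mathcal P$ be the space of $H^1$ fields on $\Sigma$ whose Cartesian components are $\ell$-periodic in $t$. In the variables $(t,\theta)$, the coefficients of $b_\Sigma$ do not depend on $t$. Hence $\mathcal P$ is the $b$-orthogonal sum of the spaces
$$\mathcal P_\xi:=\{\cos(\xi t)\,U(\theta)+\sin(\xi t)\,V(\theta)\},\qquad\xi=2\pi j/\ell,\quad j=0,1,2,\dots$$
On $\mathcal P_0$, $\det\nabla u=0$ and so $b\ge0$.

**Lemma 1.** *Let $\xi>0$ and $\sigma=\sigma_\alpha(\xi):=\xi\sin\alpha/\sinh(\xi\alpha)$. The index of $b$ on $\mathcal P_\xi$ is twice the number of negative entries in the pair $(\delta-\sigma,\ \delta+\sigma)$.*

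*Proof.* Identify $u$ with $u_1+iu_2$. Then $|\nabla u|^2=2|u_z|^2+2|u_{\bar z}|^2$, $\det\nabla u=|u_z|^2-|u_{\bar z}|^2$ and $\operatorname{div}u=2\operatorname{Re}u_z$. Therefore
$$W/\gamma=\varkappa|u_{\bar z}|^2+(\varkappa+2)(\operatorname{Re}u_z)^2+(\varkappa-2)(\operatorname{Im}u_z)^2.\tag{6}$$

The fields in $\mathcal P_\xi$ that vanish for $\theta=\pm\alpha/2$ form a subspace $\mathcal P_\xi^0$ of real codimension $8$. On it, $\int\det\nabla u=0$ by periodicity, so $b$ is positive definite. Now consider
$$u=\varkappa\varphi_1-z\overline{\varphi_1'}-\overline{\varphi_2},\qquad\varphi_1,\varphi_2\in\operatorname{span}_{\mathbb C}\{z^{i\xi},z^{-i\xi}\}.$$
These fields belong to $\mathcal P_\xi$. With $f:=\varphi_1'$, they satisfy $u_z=\varkappa f-\bar f$ and $\overline{u_{\bar z}}=-(\bar zf'+\varphi_2')$. Since $\varkappa>1$, they form a space of real dimension $8$. They solve the Euler–Lagrange equation $\Delta u+\gamma\nabla\operatorname{div}u=0$, so they are $b$-orthogonal to $\mathcal P^0_\xi$ and form a complement of it. The index can thus be computed on these fields, for which (6) gives
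$$b(u)/\gamma=\varkappa\|\bar zf'+\varphi_2'\|^2+(\varkappa^3-3\varkappa)\|f\|^2+2\operatorname{Re}\int_\Sigma f^2.$$

Both $f$ and $\varphi_2'$ range over the span of $f_\pm:=z^{-1\pm i\xi}$. With $M:=\ell\sinh(\xi\alpha)/\xi$, integration in $(t,\theta)$ gives
$$\|f_\pm\|^2=M,\qquad\int_\Sigma f_+f_-=\sigma M,\qquad\int_\Sigma f_\pm^2=0,\qquad\|\bar zf_\pm'\|^2=(1+\xi^2)M,$$
$$|\langle\bar zf'_\pm,f_\pm\rangle|^2=\ell^2|\sinh((\xi+i)\alpha)|^2=(\xi^2+\sigma^2)M^2 .$$
The functions $f_+,\bar zf'_+$ are $L^2$-orthogonal to $f_-,\bar zf'_-$. Hence the minimum of $\|\bar zf'+\varphi'_2\|^2$ over $\varphi_2$ is $(1-\sigma^2)\|f\|^2$. After this minimization, which does not change the index, and with $f=c_+f_++c_-f_-$,
$$\frac{b(u)}{\gamma M}=(\varkappa^3-2\varkappa-\varkappa\sigma^2)\big(|c_+|^2+|c_-|^2\big)+4\sigma\operatorname{Re}(c_+c_-).$$
This form on $\mathbb R^4$ has the double eigenvalues
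$$\varkappa^3-2\varkappa-\varkappa\sigma^2\pm2\sigma=\varkappa(\varkappa\mp\sigma)(\delta\pm\sigma).$$
The result follows because $0\le\sigma<1<\varkappa$. ∎

The number $\delta$ decreases with $\nu$. The function $\sigma_{\pi/2}$ decreases from $2/\pi$ to $0$, and $\sigma_\pi=0$. This explains the two critical values.

**Definition 4.** Let $\nu_1$ and $\nu_2$ be the ratios at which $\delta=2/\pi$ and $\delta=0$:
$$\nu_1:=\frac34-\frac{1+\sqrt{1+2\pi^2}}{4\pi}=0.3080\ldots,\qquad\nu_2:=\frac{3-\sqrt2}4=0.3964\ldots$$
For $\nu\le\nu_1$ let $\xi(\nu):=0$. For $\nu_1<\nu<\nu_2$ let $\xi(\nu)$ be the positive root of $\xi/\sinh(\pi\xi/2)=\delta$.

The next lemma transfers negative directions to the mesh.

**Lemma 2.** *Let $\alpha\in\{\pi/2,\pi\}$, and let $\Xi\subset(0,\infty)$ be a compact interval on which $\sigma_\alpha>\delta$. There are constants $L,K$ with the following property. Suppose that a copy of $\Sigma$, with inner radius $Lh$, lies in $\omega^s$ and has its straight sides on $\partial\omega^s$. Then $b_{\omega^s}$ is negative definite on a space of finite element fields of dimension at least $|\Xi|\ell/\pi-K$, all of which vanish at the nodes outside $\overline\Sigma$.*

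*Proof.* It can be assumed that $\ell\ge2$. View fields as $\mathbb R^2$-valued again. For a $\mathbb C^2$-valued profile $\Phi(\theta)$, a number $w\in\mathbb C$ and $\xi=2\pi j/\ell>0$,
$$b_\Sigma\big(\operatorname{Re}(we^{i\xi t}\Phi)\big)=\ell|w|^2q(\xi,\Phi),$$
where $q$ is a polynomial in $\xi$ that does not depend on $\ell$. By Lemma 1 and density, every $\xi\in\Xi$ has a smooth profile with $q<0$. By compactness, finitely many profiles suffice to keep $q$ below a negative constant on $\Xi$. Using one profile for each frequency $2\pi j/\ell\in\Xi$ gives a space of dimension at least $|\Xi|\ell/\pi-2$ on which
$$b(v)\le-c\|v\|_*^2 .$$
Here $\|\cdot\|_*$ is the $H^2$ norm in the variables $(t,\theta)$, and $c>0$ does not depend on $\ell$ or $t_0$.

Let $\eta(t)$ be a cutoff of fixed shape that vanishes near both ends of $(t_0,t_0+\ell)$ and equals $1$ at distance at least $1$ from them. Then $b(\eta v)-b(v)$ is bounded by a constant times the squared $H^1$ norm of $v$, in $(t,\theta)$, on the two end pieces. By Rellich's theorem, a number of conditions independent of $\ell$ ensures $b(\eta v)\le-\frac c2\|v\|_*^2$.

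Extend $\eta v$ by zero to $\omega^s$. In Cartesian variables, $\|\nabla(\eta v)\|\le C\|v\|_*$ and $\|\nabla^2(\eta v)\|\le C(Lh)^{-1}\|v\|_*$. Hence $\|\nabla(\eta v-I_h(\eta v))\|\le CL^{-1}\|v\|_*$. For $L$ large enough, $b(I_h(\eta v))\le-\frac c4\|v\|_*^2$. In particular, $v\mapsto I_h(\eta v)$ is injective on this space. ∎

### 2.4 Negative directions along a straight interface

Above $\nu_2$, modes with wavelength comparable to $h$ contribute to the leading order, so the discrete problem must be solved exactly.

**Definition 5.** For $\nu_2\le\nu<1/2$, let
$$\rho(\nu):=\frac2\pi\arctan\sqrt{\frac34\left(\frac1{\sqrt{(1-2\nu)(2-2\nu)}}-2\right)} .$$
This function increases continuously from $\rho(\nu_2)=0$ and tends to $1$ as $\nu\to1/2$.

**Lemma 3.** *Let $\nu\ge\nu_2$. Let $i(m,L)$ be the index of $b$ on the $\mathbb Q_1$ fields, with unit mesh size, on the strip $(\mathbb R/m\mathbb Z)\times(0,L)$ that vanish for $y=L$. Then $i(m,L)\le\rho(\nu)m$. For every $\rho_0<\rho(\nu)$, there is an $L$ such that $i(m,L)\ge\rho_0m$ for all large $m$.*

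*Proof.* Extend $b$ to a Hermitian form, which preserves the index. Let $E_\beta(x)$ be the piecewise linear interpolant of $e^{i\beta x}$, for $\beta\in\frac{2\pi}m\mathbb Z\cap(-\pi,\pi]$. Fields $E_\beta(x)\,(\zeta_1(y),i\zeta_2(y))$ with different $\beta$ are $b$-orthogonal. For $\beta=0$ the form is non-negative, so let $\beta\ne0$.

Set $k:=4\sin^2(\beta/2)$ and $g:=\gamma\sin\beta$. The means of $|E_\beta'|^2$, $|E_\beta|^2$ and $\overline{E_\beta}E_\beta'$ are $k$, $1-k/6$ and $i\sin\beta$. On a layer $j<y<j+1$, let $\hat\zeta$ and $\dot\zeta$ be the mean and the slope of $\zeta=(\zeta_1,\zeta_2)$. The energy of the layer per unit length is
$$\hat\zeta^*P\hat\zeta+\dot\zeta^*Q\dot\zeta+g\operatorname{Re}\big(\dot\zeta^*J\hat\zeta\big),\qquad J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\tag{7}$$
where
$$P:=k\operatorname{diag}(1+\gamma,1),\qquad Q:=\Big(1-\frac k6\Big)\operatorname{diag}(1,1+\gamma)+\frac P{12}=\cos^2\frac\beta2\,\operatorname{diag}(1,1+\gamma)+\frac{(\gamma+2)k}{12}I .$$

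Let $X:=\sqrt{P_{11}Q_{22}}$ and $Y:=\sqrt{P_{22}Q_{11}}$. Since $X\ge(1+\gamma)|\sin\beta|$ and $Y>0$, there is a rotation matrix $O$ with positive cosine and with sine $g/(X+Y)$. The matrix $F:=Q^{1/2}OP^{1/2}$ has the form $S+\frac g2J$ with $S$ symmetric, and
$$\operatorname{tr}S>0,\qquad\det S=\det F-g^2/4=XY-g^2/4 .$$
Expression (7) equals $|Q^{1/2}\dot\zeta+OP^{1/2}\hat\zeta|^2-2\operatorname{Re}(\dot\zeta^*S\hat\zeta)$. The quantity $2\operatorname{Re}(\dot\zeta^*S\hat\zeta)$ is the increment of $\zeta^*S\zeta$ across the layer. Since $\zeta(L)=0$, the total energy per unit length is
$$\zeta(0)^*S\zeta(0)+\sum_{\text{layers}}\big|Q^{1/2}\dot\zeta+OP^{1/2}\hat\zeta\big|^2.\tag{8}$$
So the frequency $\beta$ contributes at most $1$ to the index, and contributes nothing unless $g^2>4XY$.

This last inequality fails at $\beta=\pi$. Otherwise, with $T:=\frac{\gamma+2}3\tan^2(\beta/2)$, it reads $\gamma^4>16(1+\gamma)(1+T)(1+\gamma+T)$. Equivalently,
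$$\Big(T+\frac{\gamma+2}2\Big)^2<\frac{\gamma^2(\gamma+2)^2}{16(1+\gamma)},\qquad\textit{i.e.,}\qquad\tan^2\frac\beta2<\frac34\Big(\frac\gamma{\sqrt{1+\gamma}}-2\Big).$$
This says that $0<|\beta|<\pi\rho(\nu)$, which proves the upper bound.

Conversely, fix any real $\beta$ in this range and choose $\zeta(0)$ with $\zeta(0)^*S\zeta(0)<0$. With $G:=Q^{-1}F$, all the squares in (8) vanish if $\zeta(j+1)=(I+G/2)^{-1}(I-G/2)\zeta(j)$. The real matrix $G$ has positive trace and determinant, so its eigenvalues have positive real parts and $\zeta(j)$ decays geometrically. Truncating far enough gives a finitely supported profile of negative energy. Its energy remains negative for nearby $\beta$. Hence a single $L$ serves for any compact subset of $\{0<|\beta|<\pi\rho(\nu)\}$, and the lower bound follows. ∎

The next lemma separates the four sides of a subdomain at a logarithmic cost. It holds for both types of elements.

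**Lemma 4.** *There are functions $\psi_e$, one for each side $e$ of $\omega^s$, such that $\sum_e\psi_e^2=1$, $\psi_e=1$ on the open side $e$, and $\psi_e=0$ on the other open sides. For every $\epsilon>0$, there is a subspace $Z_\epsilon$ of the finite element fields on $\omega^s$, of codimension at most $C_\epsilon\log(1/h)$, whose members vanish on the four corner mesh squares and satisfy*
$$\|\nabla I_h(\psi_eu)-\psi_e\nabla u\|\le\epsilon\|\nabla u\|\quad\text{for every }e.\tag{9}$$

*Proof.* Let $\pi_e$ be the product of the distances to the three sides other than $e$, and set $\psi_e:=\pi_e/(\sum_{e'}\pi_{e'}^2)^{1/2}$. If $d$ is the distance to the nearest corner, the denominator is at least $d/4$. Hence $|\nabla\psi_e|\le C/d$.

Let $\mathcal T$ be an element outside the corner squares. Subtracting a constant from $\psi_e$ does not change $\nabla I_h(\psi_eu)-\psi_e\nabla u$ on $\mathcal T$. Subtract one of the values of $\psi_e$ on $\mathcal T$ and apply the inverse inequality to both terms. This bounds the $L^2(\mathcal T)$ norm by $C\|\nabla\psi_e\|_{L^\infty(\mathcal T)}\|u\|_{L^2(\mathcal T)}$. If $u$ vanishes on the corner squares, the left-hand side of (9) is therefore at most $C\|u/d\|$.

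Outside its corner square, each quarter of $\omega^s$ is covered by $O(\log(1/h))$ pieces of the form $[0,2^{-j}]^2\setminus[0,2^{-j-1})^2$. They are all similar, and both $\|u/d\|$ and $\|\nabla u\|$ are scale invariant. By Rellich's theorem, a fixed number of conditions per piece gives $C\|u/d\|\le\epsilon\|\nabla u\|$. ∎

### 2.5 The three regimes

**Theorem 2.** *Consider the model problem with constant coefficients and the equal splitting. Limits are taken as $h\to0$, with $\nu$ and the subdomains fixed.*

1. *If $0\le\nu<\nu_1$, then $n_-\le C(\nu)N$ for all $h$.*
2. *If $\nu_1\le\nu<\nu_2$, then*
$$\frac{n_-}{\log(1/h)}\longrightarrow\frac{4\,\xi(\nu)}\pi\,N_\times .$$
3. *If $\nu_2<\nu<1/2$, then $n_-\ge c(\nu)\big(\sum_sn^s-n\big)$ for small $h$, with $c(\nu)>0$.*
4. *For $\mathbb Q_1$ elements and $\nu_2\le\nu<1/2$,*
$$\frac{n_-}{\sum_sn^s-n}\longrightarrow\rho(\nu).$$

*Proof.* By (3) and (4), it suffices to estimate each $n^s_-$. All the fields used below vanish at the corners of $\omega^s$, so Theorem 1 applies to them.

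*Upper bounds in 1 and 2.* Fix $\nu'\in(\nu,\nu_2)$. For each corner $p$ of $\omega^s$, let $\chi_p:=\cos(\pi x/2)\cos(\pi y/2)$ in coordinates centered at $p$. Then $\sum_p\chi_p^2=1$, and $\chi_p$ vanishes on the two sides that do not contain $p$. Since $\sum_p\chi_p\nabla\chi_p=0$, the IMS localization formula holds:
$$\sum_pb'(\chi_pu)=b'(u)+\sum_p\int W'(u\otimes\nabla\chi_p).$$
Together with (5), it gives
$$b(u)\ge\frac\gamma{\gamma'}\sum_pb'(\chi_pu)+\Big(1-\frac\gamma{\gamma'}\Big)\|\nabla u\|^2-C\|u\|^2.$$
A number of conditions independent of $h$ makes the sum of the last two terms non-negative and makes $u$ vanish on the four corner mesh squares. After extension by zero, $\chi_pu$ then belongs to $\mathcal P$ for the sector with apex $p$, opening $\pi/2$, and radii $h$ and $2$.

If $p$ is a cross point, Lemma 1 bounds the index of $b'$ on this space by $\xi(\nu')\log(2/h)/\pi$. Otherwise, one of the sides through $p$ lies in $\partial\omega$. Then $\chi_pu$ extends by zero to a sector of opening $\pi$, where $b'\ge0$ by Lemma 1 because $\delta'>0$. Thus
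$$n^s_-\le\frac{\xi(\nu')}\pi N^s_\times\log(2/h)+C(\nu,\nu').$$
Choosing $\nu'=\nu_1$ proves 1. Letting $h\to0$ and then $\nu'\downarrow\nu$ proves the upper bound in 2.

*Lower bound in 2.* Let $\nu>\nu_1$ and let $\Xi\subset(0,\xi(\nu))$ be a compact interval. Apply Lemma 2 at each cross point of $\omega^s$, with $\alpha=\pi/2$ and outer radius $1/4$. No element meets two of these sectors, so
$$n^s_-\ge\frac{|\Xi|}\pi N^s_\times\log(1/h)-C.$$
Let $h\to0$ and then let $|\Xi|$ tend to $\xi(\nu)$.

*Proof of 3.* Here $\sigma_\pi=0>\delta$. Apply Lemma 2 with $\alpha=\pi$, $\Xi=[1,2]$ and a fixed $\ell\ge\pi(K+1)$. It produces a field of negative energy within distance $O(h)$ of any point in the middle half of an interior side. Each such side has room for at least $c/h$ of these fields with disjoint supports. Hence $n^s_-\ge cN^s_e/h$.

*Upper bound in 4.* Fix $\nu'\in(\nu,1/2)$. For $u\in Z_\epsilon$, set $u_e:=I_h(\psi_eu)$. Since $\sum_eW'(\psi_e\nabla u)=W'(\nabla u)$, estimate (9) gives
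$$\Big|b'(u)-\sum_eb'(u_e)\Big|\le C\epsilon\|\nabla u\|^2 .$$
For small $\epsilon$, (5) then implies $b(u)\ge\frac\gamma{\gamma'}\sum_eb'(u_e)$. The field $u_e$ vanishes on the three sides other than $e$. If $e\subset\partial\omega$, it vanishes on all four and $b'(u_e)\ge0$. Otherwise, after rotation and scaling, it is one of the fields of Lemma 3 with $L=m$. Therefore
$$n^s_-\le N^s_e\,\rho(\nu')\,m+C\log m .$$
Let $m\to\infty$ and then $\nu'\downarrow\nu$.

*Lower bound in 4.* Take $\rho_0<\rho(\nu)$ and $L$ as in Lemma 3. Along each interior side, take the negative subspace on the strip and require its fields to vanish on the two $L\times L$ end squares. This costs $O(L^2)$ conditions. The remaining fields extend by zero to $\omega^s$, and the supports attached to different sides do not overlap. So $n^s_-\ge N^s_e\rho_0m-O(L^2)$, which concludes the proof. ∎

**Remark 1** (Consequences for the preconditioner). Since $\rho(\nu)\to1$ as $\nu\to1/2$, the right-hand side of (1) cannot be multiplied by any constant smaller than $1$. The first coarse space is affected too. Indeed, $\mathbf D^sE^s$ lies in the zero eigenspace of (2), and the $\mathbf D^s$ are restrictions of one invertible diagonal matrix. So $\dim V^0(\tau)\ge n_-$ for every $\tau$. At the other end of the range, (6) shows that $W\ge0$ for $\nu\le1/4$, and then $n_-\le8N_\times$.

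### 2.6 New splitting for $\mathbf A$

The following splitting shares the entries of the Schur complement instead of those of $\mathbf A$. Low-rank corrections at the level of the Schur complement are a familiar idea (see, *e.g.*, [12]). The point here is the bound on $n_-$.

**Definition 6.** Let $I^s$ be the set of indices that belong only to $\Omega^s$, and let
$$\mathbf C^s:=\mathbf A_{\Omega^sI^s}\,\mathbf A_{I^sI^s}^{-1}\,\mathbf A_{I^s\Omega^s},\qquad\widehat{\mathbf A}:=\mathbf A-\sum_s\mathbf R^{s\top}\mathbf C^s\mathbf R^s .$$
Let $(\widehat{\mathbf B}^s)_s$ be the equal splitting of $\widehat{\mathbf A}$. The *condensed splitting* of $\mathbf A$ is $\widetilde{\mathbf B}^s:=\mathbf C^s+\widehat{\mathbf B}^s$.

Every non-zero entry of $\widehat{\mathbf A}$ lies in some $\Omega^s\times\Omega^s$, so this is a splitting. It uses only $\mathbf A$ and the index sets, and the spectral bound of Subsection 2.1 applies to it.

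For comparison, let $\mathbf N^s$ be the Neumann matrix, *i.e.*, the matrix of $a_{\omega^s}$. Let $n_{\rm G}(\tau)$ be the number of vectors that GenEO selects when the $\mathbf N^s$ are known. This is the total number of eigenvalues below $1/\tau$ in (2), with $\mathbf N^s$ and $\mathbf A$ in place of $\mathbf A^s_+$ and $\mathbf A_+$.

**Theorem 3.** *In the model problem, let $\mu$ and $\lambda$ be measurable. Assume that on each $\omega^s$*
$$\mu^s\le\mu\le\Lambda\mu^s,\qquad0\le\lambda\le\Lambda\mu^s,$$
*where the numbers $\mu^s>0$ are arbitrary. Then, for the condensed splitting and every $\tau>1$,*
$$n_-\le C(\Lambda)\,N\log(1/h),\qquad\dim V^0(\tau)\le n_{\rm G}(\tau/4)+C(\Lambda)\,N\log(1/h).$$

*Proof.* Write $a$ for $a_{\omega^s}$ and for its bilinear form. Let $u$ vanish at the corners of $\omega^s$. Decompose it as $u=u_0+\sum_ev_e$, where $u_0$ vanishes on $\partial\omega^s$, and $v_e$ is the discrete $a$-harmonic field equal to $u$ on $e$ and to $0$ on the other sides.

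It holds that $\mathbf x^\top\mathbf C^s\mathbf x=a(u_0)$. The matrix $\widehat{\mathbf A}$ is assembled from the local Schur complements $\mathbf S^t:=\mathbf N^t-\mathbf C^t$, which are positive semi-definite and vanish on interior indices. Between two different open sides, $\widehat{\mathbf B}^s$ coincides with $\mathbf S^s$. Within an open side shared with $\omega^t$, it coincides with $\frac12(\mathbf S^s+\mathbf S^t)$. Dropping the contributions of the $\mathbf S^t$ gives
$$\mathbf x^\top\widetilde{\mathbf B}^s\mathbf x\ge a(u)-\frac12\sum_ea(v_e).\tag{10}$$

Now require that $v_e\in Z_\epsilon$ for all four sides. For $e\ne e'$, both $v_e-I_h(\psi_ev_e)$ and $I_h(\psi_ev_{e'})$ vanish on $\partial\omega^s$. Since $v_e$ and $v_{e'}$ are discrete harmonic,
$$a(v_e,v_{e'})=a\big(I_h(\psi_ev_e),v_{e'}\big)-a\big(v_e,I_h(\psi_ev_{e'})\big).$$
If each $\nabla I_h(\psi_ev)$ on the right is replaced by $\psi_e\nabla v$, the two integrands become equal. So (9) yields
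$$|a(v_e,v_{e'})|\le C\Lambda\mu^s\epsilon\,\|\nabla v_e\|\,\|\nabla v_{e'}\|.$$
Korn's inequality for fields that vanish on three sides gives $\mu^s\|\nabla v_e\|^2\le Ca(v_e)$. Hence $\epsilon$ can be chosen, depending only on $\Lambda$, so that $|a(v_e,v_{e'})|\le\frac19a(v_e)^{1/2}a(v_{e'})^{1/2}$. Then
$$a(u)\ge a\Big(\sum_ev_e\Big)\ge\frac23\sum_ea(v_e).$$
By (10), it follows that under at most $C(\Lambda)\log(1/h)$ linear conditions,
$$\mathbf x^\top\widetilde{\mathbf B}^s\mathbf x\ge\tfrac14\,\mathbf x^\top\mathbf N^s\mathbf x\ge0.\tag{11}$$
This bounds each $n^s_-$, and therefore $n_-\le\sum_sn^s_-$.

For the second estimate, let $\mathbf y=\mathbf D^s\mathbf x$. In addition to the conditions for (11), impose $\mathbf A_-\mathbf R^{s\top}\mathbf y=0$. At most nine subdomains meet $\Omega^s$, so this costs $C(\Lambda)\log(1/h)$ further conditions. Finally, take $\mathbf y$ to be $\mathbf R^s\mathbf A\mathbf R^{s\top}$-orthogonal to the local GenEO eigenvectors with eigenvalue below $4/\tau$. Then
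$$\mathbf x^\top\mathbf A^s_+\mathbf x\ge\mathbf x^\top\widetilde{\mathbf B}^s\mathbf x\ge\tfrac14\mathbf x^\top\mathbf N^s\mathbf x\ge\tau^{-1}\mathbf y^\top\mathbf R^s\mathbf A\mathbf R^{s\top}\mathbf y=\tau^{-1}\mathbf y^\top\mathbf R^s\mathbf A_+\mathbf R^{s\top}\mathbf y .$$
By the min-max principle, the number of eigenvalues of (2) below $1/\tau$ is at most the number of conditions imposed. Summing over $s$ ends the proof. ∎

**Remark 2** (Cost of the new splitting). The matrices $\widetilde{\mathbf B}^s$ and $\mathbf B^s$ differ only on pairs of indices shared by several subdomains, where $\widetilde{\mathbf B}^s$ is dense. Forming these blocks requires Dirichlet solves in $\omega^s$ and in its neighbors. In return, for constant coefficients with $\nu>\nu_2$, the number of global solves in the setup drops from order $N/h$ to $O(N\log(1/h))$. The constant in Theorem 3 is not claimed to be uniform as $\nu\to1/2$.

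## 3 Numerical Illustration

Table 1 evaluates the formulas of Theorem 2. Its entries are asymptotic constants, not the results of finite element computations.

| $\nu$ | Behavior of $n_-$ as $h\to0$ | Elements |
|---|---|---|
| $0.30$ | bounded | $\mathbb Q_1$, $\mathbb P_1$ |
| $1/3$ | $1.14\,N_\times\log(1/h)$ | $\mathbb Q_1$, $\mathbb P_1$ |
| $0.35$ | $1.63\,N_\times\log(1/h)$ | $\mathbb Q_1$, $\mathbb P_1$ |
| $0.40$ | $0.11\,(\sum_sn^s-n)$ | $\mathbb Q_1$ |
| $0.45$ | $0.46\,(\sum_sn^s-n)$ | $\mathbb Q_1$ |
| $0.49$ | $0.70\,(\sum_sn^s-n)$ | $\mathbb Q_1$ |

*Table 1. Size of the second coarse space for the equal splitting.*

The value $\nu=0.3$ used in [1], there with a partly free outer boundary, lies just below the first critical ratio. The linear regime starts well before the material is nearly incompressible: $\nu_2$ corresponds to $\lambda/\mu=1+2\sqrt2\approx3.83$.

## 4 Conclusion

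For homogeneous plane elasticity on uniform meshes, the equal splitting discretizes, away from cross points, an energy that differs from the elastic one by a null Lagrangian. This accounts for a bounded, a logarithmic and a linear regime in the size of the second coarse space, with explicit thresholds. Splitting the Schur complement instead gives a logarithmic bound for each fixed Poisson ratio and keeps the method algebraic.

Some cases are not settled. At $\nu_1$ it has only been shown that $n_-=o(\log(1/h))$, and at $\nu_2$ that $n_-=o(1/h)$ for $\mathbb Q_1$ elements. The leading constant for $\mathbb P_1$ elements above $\nu_2$ has not been computed. Irregular interfaces, traction-free outer boundaries and three-dimensional problems are not covered.

## References

1. N. Spillane. Toward a new fully algebraic preconditioner for symmetric positive definite problems. arXiv:2106.11574, 2021.
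2. L. Gouarin and N. Spillane. Fully algebraic domain decomposition preconditioners with adaptive spectral bounds. *Electron. Trans. Numer. Anal.*, 60:169–196, 2024.
3. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numer. Math.*, 126, 2014.
4. H. Al Daas and P. Jolivet. A robust algebraic multilevel domain decomposition preconditioner for sparse symmetric positive definite matrices. *SIAM J. Sci. Comput.*, 44:A2582–A2598, 2022.
5. A. Heinlein and K. Smetana. A fully algebraic and robust two-level Schwarz method based on optimal local approximation spaces. arXiv:2207.05559, 2022.
6. H. Al Daas, P. Jolivet, F. Nataf, and P.-H. Tournier. A robust two-level Schwarz preconditioner for sparse matrices. arXiv:2401.03915, 2024.
7. K. A. Ott and R. M. Brown. The mixed problem for the Lamé system in two dimensions. arXiv:1211.3655, 2012.
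8. N. I. Muskhelishvili. *Some Basic Problems of the Mathematical Theory of Elasticity*. Noordhoff, 1953.
9. M. Costabel, M. Crouzeix, M. Dauge, and Y. Lafranche. The inf-sup constant for the divergence on corner domains. arXiv:1402.3659, 2014.
10. A. Mielke and P. Sprenger. Quasiconvexity at the boundary and a simple variational formulation of Agmon's condition. *J. Elasticity*, 51, 1998.
11. M. N. Guddati and K.-W. Lim. Continued fraction absorbing boundary conditions for convex polygonal domains. *Internat. J. Numer. Methods Engrg.*, 66, 2006.
12. R. Li, Y. Xi, and Y. Saad. Schur complement based domain decomposition preconditioners with low-rank corrections. arXiv:1505.04340, 2015.
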